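# Acyclic Feedback Vertex Sets and Colorings beyond the Consecutive Ones Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rusu showed that a loopless digraph whose adjacency matrix has the Consecutive Ones Property has an acyclic feedback vertex set. Equivalently, two colors suffice to color its vertices without a monochromatic cycle. We study how many colors are needed when each row of the matrix may have $k$ blocks of ones instead of one.

For oriented graphs with $n$ vertices, we show that the worst-case number of colors is $\Theta(\log n/\log\log n)$ when $k=2$, and $\Theta(\log n)$ for each fixed $k\ge5$. For $k=3$ and $k=4$ it lies between these two orders of growth, and for $k=4$ it is $\Omega(\log n/\log\log\log n)$. The lower bounds are not caused by a lack of large acyclic sets: an oriented graph with $k$ blocks per row always has an acyclic set of at least $n/32^k$ vertices.

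We also show that deciding whether an acyclic feedback vertex set exists is NP-complete for oriented graphs with two blocks per row.

## 1 Introduction

A coloring of the vertices of a digraph $G$ is *valid* if no directed cycle is monochromatic. The smallest number of colors in a valid coloring is the *dichromatic number* $\vec\chi(G)$ [10]. In a valid 2-coloring, each color class is a feedback vertex set that induces an acyclic graph. Following Rusu [12], we call Acyclic FVS the problem of deciding whether such a set exists.

Acyclic FVS is NP-complete even for tournaments [4] and for digraphs with a feedback vertex set of size two [8]. Rusu [12, Section 5.1] found a class in which the answer is always positive. It consists of the *C1P-digraphs*, the loopless digraphs whose vertices can be ordered so that the successors of each vertex are consecutive. In such an order, each vertex sends all its arcs to the left or all its arcs to the right, and this gives the two colors.

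The standard relaxation of the Consecutive Ones Property allows $k$ blocks of ones in each row [7]. For undirected graphs, the smallest possible $k$ is known as the *contiguity* (see [2]). We call a digraph *$k$-block* if its vertices can be ordered so that the successors of each vertex form at most $k$ intervals. The complete digraph is 2-block and needs $n$ colors, so we exclude pairs of opposite arcs. We then ask how much of Rusu's result survives for $k\ge2$.

To our knowledge, this question has not been studied. The closest general result is due to Tomon [13] and concerns semilinear graphs, in which adjacency is decided by a bounded number of linear inequalities, as it is here. Semilinear graphs of bounded clique number have polylogarithmic chromatic number, and need not have independent sets of linear size. These results do not answer our question, since even C1P-digraphs contain arbitrarily large transitive tournaments. For another class considered in [12], the 3c-digraphs defined below, the dichromatic number is known to be unbounded [1, 3].

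In this paper, we estimate the largest dichromatic number $f_k(n)$ of an oriented $k$-block digraph with at most $n$ vertices. The results are outlined below.

| Blocks per row | Lower bound on $f_k(n)$ | Upper bound on $f_k(n)$ |
|---|---|---|
| $k=1$ | $2$ (a 3-cycle) | $2$ (Rusu [12]) |
| $k=2$ | $\Omega(\log n/\log\log n)$ (Theorem 1) | $O(\log n/\log\log n)$ (Theorem 6) |
| $k=3$ | $\Omega(\log n/\log\log n)$ (Theorem 1) | $O(\log n)$ (Theorem 5) |
| $k=4$ | $\Omega(\log n/\log\log\log n)$ (Theorem 3) | $O(\log n)$ (Theorem 5) |
| fixed $k\ge5$ | $\Omega(\log n)$ (Theorem 4) | $O(\log n)$ (Theorem 5) |

Thus a second block already rules out every constant bound. The order of growth increases again by the fourth block, and no longer changes after the fifth. All the constructions are explicit. The algorithmic part of Rusu's result also stops at one block, since Acyclic FVS is NP-complete for oriented 2-block digraphs (Theorem 2).

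Three ideas come from earlier work. The counting argument in Theorem 1 adapts the classical argument for the shift graphs of Erdős and Hajnal [6]. Theorem 2 uses the consistency gadget of [12]. Theorem 4 uses the fact that the entropy of a noisy vector changes slowly when the vector changes, for which we follow Polyanskiy and Wu [11, Section 4.1].

Section 2 contains the definitions. Section 3 presents the basic construction and the negative results for two blocks. Section 4 treats four and five blocks. The upper bounds are proved in Section 5, and Section 6 lists open questions.

## 2 Definitions and notations

Digraphs are finite and have no loops or multiple arcs. Cycles are directed. A digraph is *oriented* if it has no pair of opposite arcs. It is a *3c-digraph* if each of its cycles contains the three vertices of a 3-cycle. We write $[r]=\{1,\dots,r\}$, and $\log$ is the logarithm in base 2. Intervals may be empty.

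Fix a linear order on the vertices. A *block* of $v$ is a maximal non-empty interval of successors of $v$. Since $v$ is not its own successor, each block lies entirely before $v$ (a *left block*) or entirely after $v$ (a *right block*). Arcs are called *left* or *right* accordingly. Every cycle has arcs of both kinds.

The order is a *$k$-order* if each vertex has at most $k$ blocks. So a digraph is $k$-block iff it has a $k$-order. The restriction of a $k$-order to an induced subgraph is again a $k$-order.

When an integer $x$ is written in a fixed base, $x_i$ denotes its $i$-th digit, $x_1$ being the least significant. The sequences of digits with indices greater than $i$ and at least $i$ are denoted $x_{>i}$ and $x_{\ge i}$. For $x\ne y$, the *level* $\lambda(x,y)$ is the largest $i$ such that $x_i\neq y_i$. We have

$$\lambda(x,y)\le\lambda(x,z)\quad\text{whenever } x<y\le z \text{ or } z\le y<x. \tag{1}$$

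Shannon entropy is denoted $H$. Besides the chain rule, we use two standard inequalities [5].

- *Gibbs' inequality.* We have $H(Y)\le \mathbb E[-\log Q(Y)]$ for every probability distribution $Q$.
- *Fano's inequality.* If a random bit $X$ can be guessed from $Y$ with error probability at most $\varepsilon\le1/2$, then $H(X\mid Y)\le-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$. For $\varepsilon=1/10$, this bound is less than $1/2$.

## 3 From one block to two blocks

In Sections 3 and 4, $L\ge2$ is an integer. The elements of $W=\{0,\dots,2^L-1\}$ are written in base 2 with $L$ digits.

A *tagged set* is a finite set $V$ in which each element $v$ has

- an *address* $x(v)\in W$,
- a *height* $h(v)\in[L]$, and
- one or two *targets*, each being some $y\in W$ with $y>x(v)$ and $\lambda(x(v),y)=h(v)$.

Distinct elements may have the same tags. Note that digit number $h(v)$ of $x(v)$ is necessarily 0.

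The digraph $G(V)$ has vertex set $V$. It has an arc from $v$ to $u$ in the following three cases:

- (R1) $x(u)<x(v)$ and $\lambda(x(u),x(v))\le h(v)$;
- (R2) $x(u)=x(v)$ and $h(u)>h(v)$;
- (R3) $x(u)$ is a target of $v$ and $h(u)<h(v)$.

**Claim 1.** *The digraph $G(V)$ is oriented. Order $V$ by increasing address, then by decreasing height, breaking ties arbitrarily. Then each vertex has at most one left block, and at most one right block per target.*

*Proof.* The addresses allowed by (R1), if there are any, form an interval ending at $x(v)-1$. The vertices given by (R2) are the first vertices with address $x(v)$. Hence (R1) and (R2) together define one interval, situated before $v$. For each target $y$, rule (R3) gives the last vertices with address $y$, which form an interval after $v$.

A pair of opposite arcs would contain an arc $vu$ given by (R3). Then $x(v)<x(u)$, so the arc $uv$ would be given by (R1). This is impossible, since $\lambda(x(v),x(u))=h(v)>h(u)$. ∎

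Consider a coloring of $V$ with colors in $[c]$. For $x\in W$ and $\alpha\in[c]$, let $I_\alpha(x)$ be the smallest interval of $[L]$ containing the heights of all vertices with address $x$ and color $\alpha$. The set of colors *alive* at address $x$ and height $g$ is

$$A_g(x)=\{\alpha\in[c] : g\in I_\alpha(x)\}.$$

**Claim 2.** *Assume that the coloring is valid for $G(V)$. If $v$ has address $x$, height $g$ and target $y$, then its color belongs to $A_g(x)\setminus A_g(y)$.*

*Proof.* The color $\alpha$ of $v$ is in $A_g(x)$ by definition. Assume that it is also in $A_g(y)$. Since $y_g=1$, no vertex has address $y$ and height $g$. So there are two vertices $u,w$ with address $y$ and color $\alpha$ such that $h(u)<g<h(w)$. Rules (R3), (R2) and (R1) respectively give the arcs $vu$, $uw$ and $wv$. They form a monochromatic cycle, a contradiction. ∎

Let $G_L$ be the digraph of the tagged set $\{(x,y)\in W^2:x<y\}$, where $(x,y)$ has address $x$, height $\lambda(x,y)$ and the single target $y$.

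**Theorem 1.** *The digraph $G_L$ is oriented and 2-block, and $\vec\chi(G_L)\ge L/(2\log L)$. Consequently,*

$$f_2(n)\ge\Big(\frac14-o(1)\Big)\frac{\log n}{\log\log n}.$$

*Proof.* The first two properties follow from Claim 1. Consider a valid coloring with $c$ colors. By Claim 2, applied to the vertex $(x,y)$, any two addresses $x<y$ have different sequences of intervals $(I_1,\dots,I_c)$. The number of intervals of $[L]$ is $L(L+1)/2+1\le L^2$. Therefore $2^L\le L^{2c}$.

Since $G_L$ has fewer than $4^L$ vertices, the last statement follows by taking $L=\lfloor(\log n)/2\rfloor$. ∎

So an oriented 2-block digraph may have no acyclic feedback vertex set. It is also hard to recognize those that have one.

**Theorem 2.** *Acyclic FVS is NP-complete for oriented 2-block 3c-digraphs, even when a 2-order is given.*

*Proof.* The problem is clearly in NP. We reduce from Monotone Not-All-Equal 3-SAT with three distinct variables per clause, which is NP-complete [9].

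Create a vertex for each variable $x$. For each occurrence $o$ of $x$, create a vertex $o$ and a new 3-cycle $C_o$. Add the arc $xo$, all arcs from $o$ to $C_o$, and all arcs from $C_o$ to $x$. This is the consistency gadget of [12]. Finally, join the three occurrences in each clause by a 3-cycle.

The resulting digraph is oriented. Order its vertices so that the occurrences of each variable are consecutive, and so are the vertices of each $C_o$. This is a 2-order.

A cycle through a variable $x$ enters $x$ from some $C_o$, where $o$ is an occurrence of $x$. It can enter $C_o$ only from $o$. So it contains $x$, $o$ and a vertex of $C_o$, and these form a 3-cycle. The only cycles avoiding all variables are the cycles $C_o$ and the clause cycles. Thus we have a 3c-digraph.

In a valid 2-coloring, both colors appear on $C_o$, so $x$ and $o$ have different colors. Since no clause cycle is monochromatic, the colors of the variables form a not-all-equal assignment. Conversely, given such an assignment, give each occurrence the color opposite to that of its variable, and use both colors on each $C_o$. By the description of the cycles above, this coloring is valid. ∎

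## 4 Lower bounds for four and five blocks

Theorem 1 loses a factor $\log L$ because it records the exact endpoints of every interval $I_\alpha(x)$. Theorem 6 will show that this loss is unavoidable with two blocks. With more blocks, we can nest the construction inside itself, and then approximate endpoints are enough.

From now on, $L=2^\ell$ with $\ell\ge1$. The vertices of the digraph $K_L$ are the tuples $(x,y,z,a,b)\in W^5$ such that

$$x<y,\qquad x<z,\qquad \lambda(x,y)=\lambda(x,z),\qquad a<b.$$

Each vertex has two sets of tags.

- Its *outer* tags are the address $x$, the height $\lambda(x,y)$ and the targets $y,z$, which may coincide.
- Its *inner* tags are the address $a$, the height $\lambda(a,b)$ and the target $b$.

Let $V(x,g)$ be the set of vertices with outer address $x$ and outer height $g$. The arcs of $K_L$ are those given by (R1)–(R3) for the outer tags, together with those given by (R1)–(R3) for the inner tags inside each set $V(x,g)$. Let $K'_L$ be the subgraph induced by the vertices with $y=z$.

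**Claim 3.** *The digraph $K_L$ is oriented and 5-block, and $K'_L$ is 4-block. Both have fewer than $2^{5L}$ vertices.*

*Proof.* No outer arc joins two vertices of the same set $V(x,g)$, so $K_L$ is oriented by Claim 1. Order the vertices as in Claim 1 for the outer tags. Each $V(x,g)$ is then an interval, which we order as in Claim 1 for the inner tags. The inner arcs give at most two blocks per vertex. The outer arcs give at most three, and at most two when $y=z$. ∎

### 4.1 Properties of approximate intervals

Let $\sigma$ be a function on $W$. A pair $(x,g)\in W\times[L]$ is *isolated for $\sigma$* if there is no $y\in W$ with $\sigma(y)=\sigma(x)$ and $\lambda(x,y)=g$.

**Claim 4.** *If $\sigma$ takes at most $M$ values, then the proportion of isolated pairs is at most $(\log M)/L$.*

*Proof.* Let $X$ be uniform in $W$. The values of $X_{>g}$ and $\sigma(X)$ determine whether $(X,g)$ is isolated. When it is, they also determine $X_g$. Hence

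$$L-\log M\le H(X\mid\sigma(X))=\sum_{g=1}^L H(X_g\mid X_{>g},\sigma(X))\le\sum_{g=1}^L\Pr[(X,g)\text{ is not isolated}].$$

The claim follows. ∎

Now fix a coloring of a tagged set with colors in $[c]$. For $j\in[\ell]$, cut $[L]$ into $2^j$ intervals of equal length, called *$j$-cells*. The $\ell$-cells are the singletons.

If $g\in I_\alpha(x)$, let $d_\alpha(x,g)$ be the smallest $j\in[\ell]$ such that the $j$-cell containing $g$ is included in $I_\alpha(x)$. Otherwise, let $d_\alpha(x,g)=1$.

For $J=(J_1,\dots,J_c)\in\{0,\dots,\ell\}^c$, the *signature* $\sigma_J(x)$ records, for each color $\alpha$ with $J_\alpha\ge1$, the set of $J_\alpha$-cells included in $I_\alpha(x)$.

**Claim 5.** *The following affirmations hold.*

*i) For fixed $x$, $\alpha$ and $j\in[\ell]$, the proportion of $g\in[L]$ with $d_\alpha(x,g)>j$ is at most $2^{1-j}$. The average of $d_\alpha(x,g)$ over $g$ is at most 3.*

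*ii) The proportion of pairs isolated for $\sigma_J$ is at most $\frac2L\sum_\alpha J_\alpha$.*

*iii) If $\sigma_J(x)=\sigma_J(y)$, $\alpha\in A_g(x)$ and $d_\alpha(x,g)\le J_\alpha$, then $\alpha\in A_g(y)$.*

*Proof.* i) If $d_\alpha(x,g)>j$, then the $j$-cell of $g$ meets $I_\alpha(x)$ without being included in it. There are at most two such cells. The average is therefore at most $1+\sum_{j\ge1}2^{1-j}=3$.

ii) The $j$-cells included in an interval are consecutive, so there are at most $4^j$ possible sets of such cells. Apply Claim 4 with $M=4^{J_1+\dots+J_c}$.

iii) The $J_\alpha$-cell of $g$ is included in $I_\alpha(x)$. Since the signatures agree, it is also included in $I_\alpha(y)$. ∎

### 4.2 An entropy inequality

The next claim will be applied to the inner tags. It replaces the counting argument of Theorem 1 when the sets of alive colors can still be told apart after random noise is added. The symmetric difference of sets is denoted $\triangle$.

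**Claim 6.** *Let $d_1,\dots,d_c$ be positive integers. Let $T$ be a random subset of $[c]$ containing each $\alpha$ independently with probability $2^{-d_\alpha}$, and let $\mathcal D$ be a family of subsets of $[c]$ with $\Pr[T\in\mathcal D]\ge9/10$. Assume that sets $B_i(a)\subseteq[c]$, for $i\in[L]$ and $a\in W$, satisfy:*

*i) for all $a$ and $\alpha$, the set $\{i:\alpha\in B_i(a)\}$ is an interval;*

*ii) if $a<b$, $\lambda(a,b)=i$ and $T_1,T_2\in\mathcal D$, then $B_i(a)\setminus B_i(b)\not\subseteq T_1\cup T_2$.*

*Then $L\le2c+4\sum_\alpha d_\alpha$.*

*Proof.* Let $X$ be uniform in $W$ and independent of $T$. Define

$$Y_i=B_i(X)\triangle T,\qquad \Phi_i=H(Y_i\mid X_{\ge i}).$$

For $i<L$, let $w_i$ be the sum of $d_\alpha$ over all $\alpha\in B_i(X)\triangle B_{i+1}(X)$. We prove two affirmations.

(A1) *For each $i\in[L]$, we have $\Phi_i+\frac12\le H(Y_i\mid X_{>i})$.*

Given $X_{>i}$ and $Y_i$, guess that $X_i=0$ iff $Y_i=B_i(a)\triangle T_1$ for some $T_1\in\mathcal D$ and some $a$ with $a_{>i}=X_{>i}$ and $a_i=0$.

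This guess is correct whenever $T\in\mathcal D$. Indeed, if $X_i=0$, take $a=X$ and $T_1=T$. If $X_i=1$, a wrong guess would give an address $a<X$ with $\lambda(a,X)=i$ and

$$B_i(a)\triangle B_i(X)=T_1\triangle T\subseteq T_1\cup T,$$

which contradicts ii).

Fano's inequality now gives $H(X_i\mid X_{>i},Y_i)\le1/2$. By the chain rule,

$$H(Y_i\mid X_{>i})-\Phi_i=H(X_i\mid X_{>i})-H(X_i\mid X_{>i},Y_i)\ge\tfrac12 .$$

(A2) *For each $i<L$, we have $H(Y_i\mid X_{>i})\le\Phi_{i+1}+\mathbb E[w_i]$.*

This is a weighted form of the argument in [11, Proposition 9]. Condition on a value of $X_{>i}$, and let $Q$ be the conditional distribution of $Y_{i+1}$. For $S\subseteq[c]$, the number $Q(S)$ is an average of the positive numbers $\Pr[T=S\triangle B_{i+1}(a)]$. Replacing $S$ by $S\triangle\{\alpha\}$ multiplies each of them by a factor between $2^{-d_\alpha}$ and $2^{d_\alpha}$. So it changes $\log Q(S)$ by at most $d_\alpha$.

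Since $Y_i\triangle Y_{i+1}=B_i(X)\triangle B_{i+1}(X)$, it follows that

$$-\log Q(Y_i)\le-\log Q(Y_{i+1})+w_i .$$

Take conditional expectations and apply Gibbs' inequality to the left side. Averaging over the values of $X_{>i}=X_{\ge i+1}$ gives (A2).

By (A1) and (A2), we have $\Phi_i+\frac12\le\Phi_{i+1}+\mathbb E[w_i]$ for $i<L$. By (A1), we also have $\Phi_L+\frac12\le H(Y_L)\le c$. We add these inequalities and use $\Phi_1\ge0$ to obtain

$$\frac L2\le c+\mathbb E\Big[\sum_{i<L}w_i\Big].$$

By i), each color belongs to at most two of the sets $B_i(X)\triangle B_{i+1}(X)$. So the sum is at most $2\sum_\alpha d_\alpha$, and the claim follows. ∎

### 4.3 The lower bounds

In both proofs below, $A_g(x)$, $d_\alpha(x,g)$ and $\sigma_J$ refer to the outer tags. To pass from $L$ to $n$, we take the largest power of two $L$ with $2^{5L}\le n$. It satisfies $L>(\log n)/10$.

**Theorem 3.** *We have $\vec\chi(K'_L)=\Omega(L/\log\log L)$. Consequently, $f_4(n)=\Omega(\log n/\log\log\log n)$.*

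*Proof.* Let $\ell\ge10$, and choose $j$ with $40\ell\le2^j<80\ell$. Then $j\le\ell$ and $j=O(\log\log L)$. Assume that $K'_L$ has a valid coloring with $c\le L/(10j)$ colors, and let $J=(j,\dots,j)$.

Choose $(x,g)$ uniformly in $W\times[L]$. By Claim 5 ii), it is isolated for $\sigma_J$ with probability at most $1/5$. By Claim 5 i), the expected number of colors with $d_\alpha(x,g)>j$ is at most $2^{1-j}c\le L/(20\ell)$. So this number reaches $L/(2\ell)$ with probability at most $1/10$. Since $x_g=0$ with probability $1/2$, some pair with $x_g=0$ avoids both events.

For this pair, there is $y>x$ with $\lambda(x,y)=g$ and $\sigma_J(y)=\sigma_J(x)$. By Claim 5 iii),

$$|A_g(x)\setminus A_g(y)|<\frac{L}{2\ell}.$$

The vertices $(x,y,y,a,b)$, for all $a<b$, induce a copy of $G_L$. By Claim 2, all their colors lie in $A_g(x)\setminus A_g(y)$. This contradicts Theorem 1. ∎

**Theorem 4.** *We have $\vec\chi(K_L)>L/100$. Consequently, $f_5(n)>(\log n)/1000$ for $n\ge2^{10}$.*

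*Proof.* Assume that $K_L$ has a valid coloring with $c\le L/100$ colors. Choose $J_1,\dots,J_c$ independently in $\{0,\dots,\ell\}$, with $\Pr[J_\alpha\ge j]=2^{-j}$ for $0\le j\le\ell$. Then $\mathbb E[J_\alpha]<1$.

(B1) *There is a pair $(x,g)$ such that $x_g=0$, $\sum_\alpha d_\alpha(x,g)\le15c$, and $(x,g)$ is isolated for $\sigma_J$ with probability at most $1/10$.*

Half of the pairs have $x_g=0$. By Claim 5 i) and Markov's inequality, at most $1/5$ of the pairs violate the second condition. By Claim 5 ii), the probability of being isolated, averaged over all pairs, is at most $2c/L\le1/50$. So at most $1/5$ of the pairs violate the third condition. This proves (B1).

Fix such a pair, and write $d_\alpha=d_\alpha(x,g)$. The random set

$$T=\{\alpha:J_\alpha\ge d_\alpha\}$$

contains each $\alpha$ independently with probability $2^{-d_\alpha}$. Call $y$ a *witness* for a set $S\subseteq[c]$ if $\lambda(x,y)=g$ and $S\cap A_g(x)\subseteq A_g(y)$. Since $x_g=0$, every witness is greater than $x$. Let $\mathcal D$ be the family of sets that have a witness.

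(B2) *We have $\Pr[T\in\mathcal D]\ge9/10$.*

If $(x,g)$ is not isolated for $\sigma_J$, there is $y$ with $\lambda(x,y)=g$ and $\sigma_J(y)=\sigma_J(x)$. By Claim 5 iii), $y$ is a witness for $T$. So (B2) follows from (B1).

Now consider $V(x,g)$ as a tagged set, with the inner tags. Let $B_i(a)$ be the set of colors alive at address $a$ and height $i$ in this tagged set. These sets satisfy condition i) of Claim 6 by definition.

(B3) *The sets $B_i(a)$ satisfy condition ii) of Claim 6.*

Let $a<b$ with $\lambda(a,b)=i$, and let $T_1,T_2\in\mathcal D$ have witnesses $y$ and $z$. Then $(x,y,z,a,b)$ is a vertex of $V(x,g)$. Let $\alpha$ be its color.

By Claim 2 for the outer tags, $\alpha$ belongs to $A_g(x)$, but neither to $A_g(y)$ nor to $A_g(z)$. Hence $\alpha\notin T_1\cup T_2$. By Claim 2 for the inner tags, $\alpha\in B_i(a)\setminus B_i(b)$. This proves (B3).

Claim 6 now gives $L\le2c+60c=62c$, which contradicts $c\le L/100$. ∎

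**Remark 1.** The validity of the coloring was used only through Claim 2. So the bounds in Theorems 1, 3 and 4 hold even if only monochromatic 3-cycles are forbidden.

## 5 Upper bounds

### 5.1 Any fixed number of blocks

Let $G$ be an oriented graph with a $k$-order. We build a rooted tree whose nodes are intervals of the order. The root is the whole vertex set and has depth 0. The leaves are the single vertices.

Let $P$ be a node of even depth with at least two vertices. An arc $vu$ inside $P$ is *anchored* if $u$ lies in a left block of $v$ that contains the first vertex of $P$. The children of $P$ are defined as follows.

- If there is no anchored arc, cut $P$ arbitrarily into two non-empty intervals.
- Otherwise, cut $P$ from left to right into intervals, each as long as possible without containing both ends of an anchored arc.

In both cases $P$ has at least two children. At odd depth, we use the same rule with left and right exchanged.

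A block of $v$ is *active* at a node $P$ containing $v$ if it meets a child of $P$ that does not contain $v$.

**Claim 7.** *Each block is active at no more than three nodes, and these lie within three consecutive depths.*

*Proof.* By symmetry, consider a left block $I$ of $v$. Let $P_0$ be the highest node at which it is active, and let $P_0,P_1,P_2,\dots$ be the path from $P_0$ to the leaf $\{v\}$. The block $I$ has a vertex before $P_1$. So for $i\ge1$, if $I$ meets $P_i$, then it contains the first vertex of $P_i$.

We may assume that $P_3$ exists. Choose $i\in\{1,2\}$ such that $P_i$ has even depth. If $I$ met $P_{i+1}$, this child of $P_i$ would contain both ends of an anchored arc. Hence $I$ is disjoint from $P_3$, and it can be active only at $P_0$, $P_1$ and $P_2$. ∎

Call a block *contrary* at $P$ if it is active at $P$ and either it is a right block and $P$ has even depth, or it is a left block and $P$ has odd depth.

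**Claim 8.** *A block of $v$ that is contrary at $P$ meets exactly one child of $P$ not containing $v$.*

*Proof.* By symmetry, assume that $P$ has even depth. Let $Z_1,Z_2,\dots$ be its children from left to right, with $v\in Z_j$. If a right block of $v$ meets two children after $Z_j$, then it contains the first vertex $z$ of some $Z_i$ with $i\ge j+2$.

Then $P$ has at least three children, so it was cut by the second rule. By the maximality of $Z_{i-1}$, there is an anchored arc from $z$ to $Z_{i-1}$. The corresponding block of $z$ contains the first vertex of $P$ and a vertex after $v$, so it contains $v$. Thus $vz$ and $zv$ are both arcs, a contradiction. ∎

**Theorem 5.** *Every oriented $k$-block digraph with $n$ vertices has an acyclic induced subgraph with at least $n/32^k$ vertices. Moreover, $f_k(n)\le32^k\ln n+1$.*

*Proof.* Mark each node of the tree 0 or 1, uniformly and independently. *Keep* a vertex $v$ if the following conditions hold for each block $I$ of $v$ and each node $P$ at which $I$ is active:

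- the child of $P$ containing $v$ is marked 0;
- if $I$ is contrary at $P$, the other child of $P$ met by $I$ is marked 1.

By Claims 7 and 8, this requires at most $3k$ marks 0 and at most $2k$ marks 1. The requirements are compatible, since the former concern nodes containing $v$ and the latter do not. So $v$ is kept with probability at least $2^{-5k}$.

Assume that the kept vertices contain a cycle, and let $P$ be the lowest node containing it. By symmetry, assume that $P$ has even depth. The cycle meets at least two children of $P$, and leaves each of them by some arc. So all these children are marked 0. But an arc of the cycle leaving the leftmost of them is a right arc, so it enters a child marked 1. This contradiction proves the first statement.

Now repeatedly remove such an acyclic set and give it a new color. After $t$ rounds, at most $n(1-32^{-k})^t$ vertices remain. This is less than 1 when $t>32^k\ln n$. ∎

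**Remark 2.** The size of the acyclic set must decrease exponentially with $k$. Let $S_0$ be a single vertex, and obtain $S_k$ by replacing each vertex of a 3-cycle with a copy of $S_{k-1}$. The tournament $S_k$ is $k$-block and has $3^k$ vertices. An acyclic set meets at most two of the three copies, so by induction it has at most $2^k$ vertices.

### 5.2 Two blocks

Let $G$ be an oriented graph with $n$ vertices and a 2-order. Fix integers $s\ge2$ and $m$ with $s^m\ge n$. We identify the vertices, in increasing order, with distinct integers having $m$ digits in base $s$.

The *level* of an arc $vu$ is $\lambda(v,u)$. For $0\le t\le m$, a *$t$-segment* is a maximal set of vertices agreeing on all digits with index greater than $t$. Segments are intervals of the order.

**Claim 9.** *Let $j$ be the largest level of an arc on a cycle. Then the cycle has a right arc of level $j$ leaving a vertex $v$, and a left arc of level $j$ leaving a vertex $w$, such that $\lambda(v,w)=j$.*

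*Proof.* The cycle lies in one $j$-segment and meets at least two $(j-1)$-segments. Take an arc leaving the first of these, and an arc leaving the last. ∎

The vertices without a left block induce an acyclic graph, and so do those without a right block. We use two colors for them.

Each remaining vertex $v$ has exactly one block on each side. Let $p(v)\le q(v)$ be the levels of the arcs to the nearest and farthest vertices of its left block. Define $p'(v)\le q'(v)$ in the same way for its right block. By (1), the left arcs of $v$ have levels in $[p(v),q(v)]$, and its right arcs have levels in $[p'(v),q'(v)]$. Also by (1),

$$\text{if } u<v \text{ and } p(v)<\lambda(u,v)<q(v), \text{ then } vu \text{ is an arc.} \tag{2}$$

We assign to $v$ a type and a level $t=t(v)$.

| Type | Condition | Level $t$ |
|---|---|---|
| 1 | $q<p'$ | $q$ |
| 2 | $\max(p,p')<\min(q,q')$ | $\max(p,p')$ |
| 3 | $p'<q'=p<q$ | $p$ |
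| 4 | $p<p'=q'<q$ | $p'$ |
| 5 | $p\le p'=q'=q$ | $p'$ |
| 6 | $p=p'=q'<q$ | $p'$ |

Up to exchanging left and right, the list is complete. Indeed, the ranges $[p,q]$ and $[p',q']$ are disjoint (type 1), or share at least two levels (type 2), or share exactly one level. In the last case, either both have at least two elements (type 3), or one is a singleton (types 4, 5 and 6).

Exchanging left and right amounts to replacing each vertex $v$ by $s^m-1-v$, which preserves levels. We use separate colors for each type and for each mirror type. It is therefore enough to color the six types listed.

**Claim 10.** *The vertices of type 1 have a valid coloring with $m$ colors. The same holds for type 4.*

*Proof.* Give $v$ the color $t(v)$.

For type 1, the left arcs inside color $t$ have level at most $t$, and the right arcs have level greater than $t$. By Claim 9, there is no monochromatic cycle.

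For type 4, a right arc $vu$ inside color $t$ would have level $t$, with $p(u)<t<q(u)$. By (2), $uv$ would also be an arc. So no right arc is monochromatic. ∎

**Claim 11.** *The vertices of type 2 have a valid coloring with $10m$ colors.*

*Proof.* Fix $t$, and let $U$ be the set of vertices of type 2 with $t(v)=t$. Let $v\in U$ lie in the $t$-segment $Z$. Both blocks of $v$ meet $Z$ and extend beyond it. So the left block meets $Z$ in an initial interval of $Z$, and the right block meets $Z$ in a final interval. We color $U$ with pairs, using two values for the first component and five for the second.

(C1) *Two values are enough to destroy the cycles of $G[U]$ inside a $t$-segment $Z$.*

We may assume that $U\cap Z$ contains a right arc. Choose such an arc $ux$ with $x$ as small as possible. There is no right arc between vertices of $U\cap Z$ smaller than $x$.

Assume that $yy'$ is a left arc in $U\cap Z$ with $y>y'\ge x$. Then the left block of $y$ contains $u$, and the right block of $u$ contains $y$. This is impossible. So we give one value to the vertices smaller than $x$, and the other value to the rest.

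(C2) *Five values are enough to destroy the cycles of $G[U]$ that meet several $t$-segments.*

Build an undirected graph on the $t$-segments. Join each segment $Z$ meeting $U$ to the first and to the last segment containing a successor of a vertex of $U\cap Z$. Each subgraph has at most twice as many edges as vertices, and so has a vertex of degree at most 4. The graph is therefore properly 5-colorable. Each vertex of $U$ receives the value of its segment.

Consider a cycle meeting several segments. Let $Z'$ be the first segment that it leaves by a left arc. This is not the first segment met by the cycle. Let $Z$ be the last segment before $Z'$ that the cycle meets. The cycle leaves $Z$ by a right arc. So some vertex of $U\cap Z$ has a successor in or after $Z'$, and some vertex of $U\cap Z'$ has a successor in or before $Z$.

Assume that $Z$ and $Z'$ are not adjacent. Then some $v\in U\cap Z$ has a successor after $Z'$, and some $w\in U\cap Z'$ has a successor before $Z$. The right block of $v$ contains $Z'$, and the left block of $w$ contains $Z$. Hence $vw$ and $wv$ are both arcs, a contradiction. So $Z$ and $Z'$ have different values. ∎

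**Claim 12.** *The vertices of type 3 have a valid coloring with $2m$ colors.*

*Proof.* Fix $t$, and let $U$ be the set of vertices of type 3 with $t(v)=t$. Their right arcs have level at most $t$, and their left arcs have level at least $t$. By Claim 9, each cycle of $G[U]$ lies in a $t$-segment $Z$. The left block of a vertex in $U\cap Z$ meets $Z$ in an initial interval.

Cut $U\cap Z$ from left to right into consecutive parts $Z_1,Z_2,\dots$, each as long as possible without containing a left arc. Let $z_i$ be the first vertex of $Z_i$. For $i\ge2$, the vertex $z_i$ has a successor in $Z_{i-1}$. So all vertices of $Z$ up to and including $z_{i-1}$ are successors of $z_i$.

Let $v\in Z_i$, and assume that $z_{i+2}$ exists. Then $z_{i+2}v$ is a left arc, so $\lambda(v,z_{i+2})\ge t>p'(v)$. By (1), the right block of $v$ begins before $z_{i+2}$. It cannot contain $z_{i+2}$, since $G$ is oriented. Hence the right arcs from $Z_i$ to $U\cap Z$ end in $Z_i\cup Z_{i+1}$.

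Color $Z_i$ by the parity of $i$. A monochromatic right arc stays in its part, whereas a left arc goes to an earlier part. So no cycle is monochromatic. ∎

For types 5 and 6, all right arcs leaving $v$ have level $t(v)$.

**Claim 13.** *The vertices of type 5 have a valid coloring with $m+s$ colors.*

*Proof.* For each vertex $v$, define $\gamma_m(v),\gamma_{m-1}(v),\dots,\gamma_1(v)$ in this order. The number $\gamma_i(v)$ is the $(v_i+1)$-th smallest positive integer outside $\{\gamma_{i+1}(v),\dots,\gamma_m(v)\}$. These $m$ numbers are distinct and less than $m+s$, and $\gamma_i(v)$ depends only on $v_{\ge i}$. Give $v$ the color $\gamma_{t(v)}(v)$.

Consider a cycle on vertices of type 5, and take $j,v,w$ as in Claim 9. Then $t(v)=j$ and $t(w)=q(w)\ge j$. Moreover, $v_{>j}=w_{>j}$ and $v_j\ne w_j$.

If $t(w)>j$, the color of $w$ equals $\gamma_{t(w)}(v)$, which differs from $\gamma_j(v)$. If $t(w)=j$, the colors of $v$ and $w$ have different ranks in the same set. In both cases, the cycle is not monochromatic. ∎

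**Claim 14.** *The vertices of type 6 have a valid coloring with $s^2+m+s$ colors.*

*Proof.* Cut $[m]$ into *bands* of $s$ consecutive levels, the last band being possibly shorter. Call $v$ *short* if $t(v)$ and $q(v)$ lie in the same band, and *long* otherwise. We use separate colors for the two kinds.

Color a short vertex $v$ with the pair $(t(v)\bmod s,\ v_{t(v)})$. This uses at most $s^2$ colors. Assume that a cycle is monochromatic, and take $j,v,w$ as in Claim 9. Then $t(v)=j$ and $t(w)=p(w)\le j\le q(w)$. So $t(w)$ and $j$ lie in the same band. They are congruent modulo $s$, and hence equal. But $v_j\ne w_j$, so $v$ and $w$ have different colors, a contradiction.

Color a long vertex $v$ with the band of $t(v)$ and the digit $v_{t(v)}$. This uses at most $s\lceil m/s\rceil\le m+s$ colors. Assume that a cycle is monochromatic, and let $vu$ be a right arc on it of the largest level $j$. Then $t(v)=j$. Every arc leaving $u$ has level at least $t(u)$, so $t(u)\le j$. Equality is impossible, since $u_j\ne v_j$.

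Now $j$ lies in the band of $t(u)$, and $q(u)$ lies in a later band. Thus $p(u)<j<q(u)$. By (2), $uv$ is an arc, a contradiction. ∎

**Theorem 6.** *We have $f_2(n)=O(\log n/\log\log n)$. Given an oriented graph and a 2-order, a valid coloring with this many colors can be computed in polynomial time.*

*Proof.* Claims 10 to 14 give a valid coloring with $O(m+s^2)$ colors, and all their constructions take polynomial time. For $n\ge3$, take $s=\lceil(\log n)^{1/3}\rceil$ and $m=\lceil\log n/\log s\rceil$. ∎

## 6 Conclusion

Rusu's two-color bound for C1P-digraphs has no constant analogue once a second block is allowed. For oriented graphs, Theorems 1 and 6 give $f_2(n)=\Theta(\log n/\log\log n)$. Theorems 4 and 5 give $f_k(n)=\Theta(\log n)$ for each fixed $k\ge5$.

We have not determined the order of growth for three and four blocks. Does $f_3$ grow faster than $f_2$? Is $f_4(n)=\Theta(\log n)$? The fifth block in Theorem 4 is used only to avoid two sets of $\mathcal D$ at the same time. A version of Claim 6 with a single set in condition ii) would therefore answer the second question positively. It would also be interesting to know whether the constant in $f_k(n)=O(\log n)$ must grow exponentially with $k$ when $n$ is large.

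## References

[1] P. Aboulker, N. Bousquet, R. de Verclos. Chordal directed graphs are not $\chi$-bounded. arXiv:2202.01006, 2022.

[2] B. Alecu, A. Atminas, V. Lozin, D. Malyshev. Combinatorics and algorithms for quasi-chain graphs. arXiv:2104.04471, 2021.

[3] A. Carbonero, P. Hompe, B. Moore, S. Spirkl. Digraphs with all induced directed cycles of the same length are not $\vec\chi$-bounded. arXiv:2203.15575, 2022.

[4] X. Chen, X. Hu, W. Zang. A min-max theorem on tournaments. *SIAM Journal on Computing* 37, 2007.

[5] T. M. Cover, J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[6] P. Erdős, A. Hajnal. On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*, 83–98. Academic Press, 1968.

[7] P. W. Goldberg, M. C. Golumbic, H. Kaplan, R. Shamir. Four strikes against physical mapping of DNA. *Journal of Computational Biology* 2, 1995.

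[8] A. Harutyunyan, M. Lampis, N. Melissinos. Digraph coloring and distance to acyclicity. arXiv:2010.06317, 2020.

[9] L. Lovász. Coverings and colorings of hypergraphs. In *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

[10] V. Neumann-Lara. The dichromatic number of a digraph. *Journal of Combinatorial Theory, Series B* 33, 265–270, 1982.

[11] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. arXiv:1504.04419, 2015.

[12] I. Rusu. Min (A)cyclic Feedback Vertex Sets and Min Ones Monotone 3-SAT. arXiv:1809.01998, 2018.

[13] I. Tomon. Ramsey properties of semilinear graphs. arXiv:2102.12464, 2021.
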